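# Counting type I errors in a trial registry under unknown p-hacking: Minimax accuracy for every set of sample sizes in a Gaussian model

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflicts between significance tests and Bayes factors have been proposed as markers of type I errors. We determine how accurately type I errors can be counted when reported $p$-values cannot be trusted. A registry lists $m$ independent Gaussian studies with known planned sizes $n_i$. After a fixed fraction of its planned sample, each study may stop optionally, alter its $p$-value, or withhold it, by an unknown rule. We assume that the rule and the effect distribution do not depend on planned size, that nonzero effects of size at most $t$ have probability at most $Lt$, and that a result with $p\le\alpha_0$ is never reported in the window $(\alpha_0,\alpha]$. For every set of sizes, the minimax error for the proportion of studies that are type I errors in this window has order $N_*^{-1/2}$, where

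$$N_*=\inf_{J\ge0,\ \lambda_1,\dots,\lambda_J>0}\Big\{\sum_j\lambda_j+\sum_{i=1}^m\prod_j\Big(\frac{n_i-\lambda_j}{n_i+\lambda_j}\Big)^2\Big\}.$$

A weighted count attains it. If the sizes are evenly spread over at least $\ln(e+m/n)$ values up to $n$, complete and honest data would improve the minimax error by only a constant factor. We also solve the problem when investigators may fall back, with hindsight, on a fraction $\rho$ of their data. The exponent of the logarithmic gain from pooling studies then drops from $1/2$ to $(2/\pi)\arctan\sqrt\rho$.

&nbsp;

How many significant findings are false, and which ones? This question has driven much of the debate on replicability [1]. Velidi et al. [2] approach it through sample size. They compute an approximate Bayes factor, $\mathit{eJAB}$, for 71,126 results from ClinicalTrials.gov and flag 4,088 significant results for which it favors the null. The idea is that of the Jeffreys–Lindley paradox [3]: a real effect should leave the range of marginal significance as the sample grows, whereas a null effect stays there. Their support for reading the flagged results as type I errors is empirical, and their consistency theorem requires asymptotically uniform null $p$-values.

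Standard estimators of the share of false findings likewise need a null distribution that is known, or known up to a few parameters [4, 5]. Optimal rates, which are logarithmic, are available for Gaussian mixtures [6]. Optional stopping and flexible analysis distort the null distribution in unknown ways [7], and this is a main objection to applying such estimators to a literature [8]. Some distortions can be detected [9]. Others make the pooled $p$-values of an entirely null literature identical to those of an honest literature with real effects [10].

The closest earlier work is that of Andrews and Kasy [11]. They identify a publication probability and an effect distribution from a continuum of standard errors that are independent of the effects. They need no registry, but their results are only selected, never altered. We make the same independence assumption and use a registry. In return, we allow unknown alteration and stopping, and obtain finite-sample minimax bounds for every set of sizes. Extrapolation to infinite precision is familiar in parametric meta-regression [12], and Faridani [13] extrapolates significance rates by deconvolution under a parametric selection model. Our upper bound uses the duality between linear estimators and two-point problems [14], combined with complex analysis as in [15]. The role of $\sum\lambda_j$, and of the products in $N_*$, goes back to Newman's inequality for Müntz polynomials [16].

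We prove three results under the assumptions in the abstract. First, one explicit number determines the minimax accuracy of every registry, up to constants that do not depend on the number or sizes of the studies. Second, for evenly and sufficiently spread sizes, optional stopping and $p$-hacking cost only a constant factor, while discarding data with hindsight changes the rate. Third, we bound the error in estimating the probability that an individual marginal finding is false, and show that it cannot vanish with a bounded number of distinct sizes.

## 1 Methodology

Fix a dimension $q$, levels $0<\alpha_0<\alpha<1$, and known constants $L>0$ and $t_0,\rho\in(0,1]$. The letters $c,C$ denote positive constants that depend only on these and may change from line to line.

**Definition 1.1.** Study $i=1,\dots,m$ has a nonrandom planned size $n_i\in[1,\infty)$ and an effect $\theta_i\in\mathbb R^q$ drawn from $G$. Its accumulating data and its honest $p$-value after $tn_i$ observations are

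$$X_i(t)=t\sqrt{n_i}\,\theta_i+W_i(t),\qquad p_i(t)=1-F_{\chi^2_q}\big(|X_i(t)|^2/t\big),$$

where $W_i$ is a standard $q$-dimensional Brownian motion.

A *reporting rule* consists of a stopping time $\sigma\in[t_0,\infty]$ and a report $\tilde p\in[0,1]\cup\{\text{none}\}$. Both are determined by the path up to $\sigma$ and an auxiliary uniform variable $U_i$. The report is "none" if $\sigma=\infty$. All $\theta_i,W_i,U_i$ are independent. The distribution $G$ and the rule are unknown and common to all studies, although investigators may differ through $U_i$.

We observe $(n_i,\tilde p_i)$ for every $i$. Let $Y_i=\mathbf 1\{\alpha_0<\tilde p_i\le\alpha\}$. The regularity conditions are:

- **R1:** $G\{0<|\theta|\le t\}\le Lt$ for all $t>0$.
- **R2:** $Y=0$ whenever $p(t)\le\alpha_0$ for all $t\in[\rho\sigma,\sigma]$.

Let $k(\mu)$ be the probability that $Y=1$ when the path has drift $\mu$. Put

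$$a(n)=\int k(\sqrt n\,\theta)\,dG(\theta),\qquad \tau=G\{0\}\,k(0).$$

Thus $\mathbb P(Y_i=1)=a(n_i)$. The target $\tau=\mathbb P(\theta_i=0,\,Y_i=1)$ is the probability that a study reports a type I error in the window.

**Definition 1.2.** Let $\beta=\arctan\sqrt\rho$ and $\gamma=\pi/(4\beta)\ge1$. For a finite, possibly empty, list $\Lambda=(\lambda_j)$ of positive numbers, let

$$B_\Lambda(n)=\prod_j\frac{n^\gamma-\lambda_j^\gamma}{n^\gamma+\lambda_j^\gamma}.$$

The *effective size* of the registry is

$$N_*=\inf_\Lambda\Big\{\Big(\sum_j\lambda_j^\gamma\Big)^{1/\gamma}+\sum_{i=1}^mB_\Lambda(n_i)^2\Big\}.\tag{1}$$

When $\rho=1$, we have $\gamma=1$, which gives the formula in the abstract.

Two elementary facts will be used. First, $N_*\ge1/8$, because $\sum\lambda_j^\gamma\le1/8$ implies $B_\Lambda(n_1)^2\ge1/2$. Second, for every $A>0$ there is a list with

$$\sum_j\lambda_j^\gamma=A,\qquad |B_\Lambda(n)|\le e^{-2A/n^\gamma}\quad(n\ge1).\tag{2}$$

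To obtain it, take $J>A$ entries with $\lambda_j^\gamma=A/J$ and use $(1-y)/(1+y)\le e^{-2y}$.

Write $\mathbb H=\{x\in\mathbb C:\operatorname{Re}x>0\}$.

**Lemma 1.3.** Under **R1** and **R2**, the function $r(x)=a(x^{-1/\gamma})-\tau$ extends analytically to $\mathbb H$, and

$$|r(x)|\le M|x|^{1/(2\gamma)}\exp\{M|x|/\operatorname{Re}x\}.\tag{3}$$

The constant $M$ depends only on $q,\alpha_0,L,t_0,\rho$.

*Proof:* Let $R^2=Q_{\chi_q^2}(1-\alpha_0)$ and $T=\sup\{t>0:|X(t)|<R\sqrt t\}$. By **R2**, $Y=1$ implies $T\ge\rho\sigma\ge\rho t_0$.

Consider a drift $\mu\ne0$, and let $W_1$ be the component of $W$ in the direction $-\mu$. If $|\mu|\sqrt T>v>R$, then $W_1(t)/t>|\mu|(v-R)/v$ for some $t>v^2/|\mu|^2$. By time inversion and reflection, the supremum of $W_1(t)/t$ over these times has the law of $|\xi||\mu|/v$, with $\xi$ standard normal. Hence $|\mu|\sqrt T$ is stochastically smaller than $V=R+|\xi|$.

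Wald's likelihood-ratio identity [17] gives, for real $s$,

$$k(s\theta)=\mathbb E_0\big[Y\exp\{s\,\theta\cdot X(\sigma)-s^2\sigma|\theta|^2/2\}\big].$$

Use this formula to define $k(s\theta)$ for $s=s_1+is_2$ with $|\arg s|<\beta$. Then $\kappa=s_2^2/(\rho s_1^2)<1$. For $\theta\neq0$, the expected modulus of the integrand is

$$\mathbb E_{s_1\theta}\big[Ye^{\sigma s_2^2|\theta|^2/2}\big]\le\mathbb E\big[\mathbf 1\{V\ge\sqrt{\rho t_0}\,s_1|\theta|\}\,e^{\kappa V^2/2}\big].$$

By **R1**, its integral against $G$ over $\theta\ne0$ is at most

$$\frac{L}{\sqrt{\rho t_0}\,s_1}\,\mathbb E\big[Ve^{\kappa V^2/2}\big]\le\frac C{|s|}\int_0^\infty e^{(R+1)y-(1-\kappa)y^2/2}\,dy\le\frac C{|s|}\,e^{C/(1-\kappa)}.$$

This bound is locally uniform in $s$. By the theorems of Fubini and Morera, $\int_{\theta\ne0}k(s\theta)\,dG$ is analytic in the sector.

Now put $s=x^{-1/(2\gamma)}$, which maps $\mathbb H$ onto the sector. Convexity of the tangent gives

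$$1-\kappa\ge1-\frac{|\arg s|}{\beta}=1-\frac2\pi|\arg x|\ge\frac2\pi\,\frac{\operatorname{Re}x}{|x|}.$$

This proves (3). ∎

**Lemma 1.4.** Let $F$ be analytic on $\mathbb H$ with $|F|\le1$. Suppose $|F|\ge\eta$ on $(0,1]$, where $0<\eta\le1/2$. Put $C_\eta=(1+\eta^{-2})\ln(1/\eta)$. There are at most countably many numbers $u_j>0$ with $\sum_j1/u_j\le C_\eta$ such that

$$|F(u)|\ge\eta\,e^{-C_\eta u}\prod_j\frac{|u-u_j|}{u+u_j}\qquad(u>0).$$

**Lemma 1.5.** There is a rule with $\sigma=1$ that satisfies **R2**, reports either $\alpha$ or "none", and has the following properties. Along the first coordinate axis, $k_1(\mu)=k(\mu e_1)$ is continuous and $0<k_1\le1/2$. For every $N>0$ and every list with $\sum\lambda_j^\gamma\le N^\gamma$, there is a real function $g$ on $(0,\infty)$ with

$$|g|\le C\sqrt N,\qquad\int|g|\le C,\qquad k_1(0)\int g=-1,$$

such that

$$1+\int_0^\infty k_1(\sqrt n\,\theta)g(\theta)\,d\theta=\Big(\frac{n^\gamma}{n^\gamma+N^\gamma}\Big)^4B_\Lambda(n)\qquad(n>0).\tag{4}$$

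Lemmas 1.4 and 1.5 are proved in *Appendices A* and *B*.

**Theorem 1.6.** In the model of Definition 1.1, for every $m$ and all $n_1,\dots,n_m\ge1$,

$$\frac c{\sqrt{N_*}}\le\inf_{\hat\tau}\ \sup\ \big\{\mathbb E(\hat\tau-\tau)^2\big\}^{1/2}\le\frac C{\sqrt{N_*}}.$$

The infimum is over all estimators. The supremum is over all effect distributions and rules satisfying **R1** and **R2**. The upper bound is attained by $\hat\tau=\sum_iw_iY_i$, with nonrandom weights that sum to one, and this estimator satisfies

$$\mathbb P\big(|\hat\tau-\tau|>C(1+y)/\sqrt{N_*}\big)\le2e^{-2y^2}\qquad(y>0).\tag{5}$$

The lower bound holds even for a single known rule with $\sigma=1$.

*Proof:*

*Upper bound.* Let $x_i=n_i^{-\gamma}$. Let $\mathcal R$ be the convex, symmetric set of analytic functions on $\mathbb H$ that are real on $(0,\infty)$ and satisfy (3). We first show that, for $\delta>0$ and $r\in\mathcal R$,

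$$\sum_i\{\delta-r(x_i)\}^2\le1\quad\Longrightarrow\quad N_*\le C/\delta^2.\tag{6}$$

Put $N=(4Me^M/\delta)^2$ and $h(u)=u+\sqrt u$. For $u\in\mathbb H$,

$$\operatorname{Re}h(u)\ge\operatorname{Re}\sqrt u\ge\sqrt{|u|/2},\qquad |h(u)|\le|u|+\sqrt{|u|}.$$

Hence (3) gives

$$|r(N^{-\gamma}h(u))|/\delta\le\exp\{(2M+1)(1+\sqrt{|u|})\}.$$

For $u\in(0,1]$, (3) bounds the left side by $1/2$. Therefore

$$F(u)=\tfrac12\,e^{-(2M+1)(1+2\sqrt u)}\big\{1-r(N^{-\gamma}h(u))/\delta\big\}$$

satisfies Lemma 1.4 with $\eta=e^{-3(2M+1)}/4$.

With the $u_j$ from that lemma, define $\lambda_j^\gamma=N^\gamma/h(u_j)$. Since $h(u)\ge u$, we have $\sum\lambda_j^\gamma\le C_\eta N^\gamma$. Given $n\ge1$, choose $u>0$ with $h(u)=(N/n)^\gamma$. Because $h(u)$ increases and $h(u)/u$ decreases,

$$\frac{|n^\gamma-\lambda_j^\gamma|}{n^\gamma+\lambda_j^\gamma}=\frac{|h(u)-h(u_j)|}{h(u)+h(u_j)}\le\frac{|u-u_j|}{u+u_j}.$$

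Append the list (2) with $A=C_\eta N^\gamma/2$, whose product is at most $e^{-C_\eta u}$. The combined list has $\sum\lambda_j^\gamma\le2C_\eta N^\gamma$ and

$$\eta|B_\Lambda(n)|\le|F(u)|\le|\delta-r(n^{-\gamma})|/\delta.$$

If the list is infinite, the values in (1) of its finite truncations converge to its own value. Thus $N_*\le(2C_\eta)^{1/\gamma}N+(\eta\delta)^{-2}$, which proves (6).

Now consider the convex set

$$\mathcal C=\{(r(x_i))_{i\le m}+v:\ r\in\mathcal R,\ v\in\mathbb R^m,\ |v|\le1\}.$$

By (6), it does not contain $\delta_0(1,\dots,1)$ when $\delta_0=C/\sqrt{N_*}$ with $C$ large. A separating hyperplane gives $w\ne0$ with $w\cdot y\le\delta_0\sum_iw_i$ for all $y\in\mathcal C$. Since $\mathcal C$ contains the unit ball, $\sum_iw_i>0$, and we scale this sum to one. Then

$$\sup_{r\in\mathcal R}\Big|\sum_iw_ir(x_i)\Big|+|w|\le\delta_0.\tag{7}$$

By Lemma 1.3, the first term bounds the bias of $\hat\tau$. The variance is at most $|w|^2/4$. This proves the upper bound, and Hoeffding's inequality gives (5).

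*Lower bound.* We use the two-point bound [18]. If two data distributions have Kullback–Leibler divergence at most $1/2$ and their targets differ by $2\delta$, every estimator errs by at least $\delta$ with probability at least $1/4$ under one of them.

Take a list whose value in (1) is at most $N=2N_*$. Take the rule and the function $g$ of Lemma 1.5, and let $\delta=\epsilon/\sqrt N$. Let $G_\pm$ have density $\delta(|g|\pm g)$ on the positive first axis, with the remaining mass at zero. For a small constant $\epsilon$, both densities are at most $L$, so **R1** holds. Since $N\ge1/4$, both atoms are also at least $1/2$.

Lemma 1.5 gives

$$\tau_+-\tau_-=2\delta,\qquad|a_+(n_i)-a_-(n_i)|\le2\delta|B_\Lambda(n_i)|.$$

The reports are equivalent to the Bernoulli variables $Y_i$, whose means lie in $[k_1(0)/2,1/2]$. The divergence is therefore at most

$$\sum_i\frac{\{a_+(n_i)-a_-(n_i)\}^2}{a_-(n_i)\{1-a_-(n_i)\}}\le\frac{16\delta^2N}{k_1(0)}=\frac{16\epsilon^2}{k_1(0)}.$$

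This is at most $1/2$ for small $\epsilon$. ∎

**Remark 1.7.** When $\rho=1$, formula (1) says that an adversary can erase the information in all studies of size $\lambda$ at price $\lambda$. Studies of other sizes are partly erased, and study $i$ then counts as $B_\Lambda(n_i)^2$ observations. The effective size is the smallest total of price paid and observations left.

**Remark 1.8.** The weights can be chosen by minimizing the convex function on the left of (7), subject to $\sum w_i=1$. Neither $G$ nor the reporting rule is estimated.

## 2 Design Studies

### 2.1 Verifying the Regularity Conditions

Condition **R1** holds, for some $L$, whenever $G$ is a mixture of a point null and a bounded density. It allows nonzero effects arbitrarily close to zero.

Condition **R2** holds with $\rho=1$ if every reported value is at most $\max\{\alpha_0,p(\sigma)\}$. This covers any combination of:

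1. Peeking, early stopping after time $t_0$, and adding observations;
2. Reporting the best of several analyses that include the honest one;
3. Understating the standard error, or inventing significance for a nonsignificant result;
4. Censoring small $p$-values at $\alpha_0$;
5. Withholding results by any criterion based on the data.

The case $\rho<1$ allows a further practice. Having seen all the data, the investigator may report an analysis of an initial portion, comprising at least a fraction $\rho$, even if it is less significant than the full analysis.

### 2.2 Accuracy for Concrete Registries

Write $n=\max_in_i$ and $\ell=\ln(e+m/n)$, and let $S$ be the set of distinct sizes. A *grid registry* has $m/d$ studies at each of the sizes $n/d,2n/d,\dots,n$, where $1\le d\le n$.

**Theorem 2.1.**

(a) For every registry, $N_*\le\min\big\{m,\ (\sum_{s\in S}s^\gamma)^{1/\gamma},\ 2n\ell^{1/\gamma}\big\}$.

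(b) If $S$ is fixed and the number of studies at each size tends to infinity, then $N_*\to(\sum_{s\in S}s^\gamma)^{1/\gamma}$.

(c) For grid registries, with constants depending only on $\rho$,

$$N_*\asymp\min\big\{m,\ n\min(d,\ell)^{1/\gamma}\big\}.$$

*Proof:* For (a), use the empty list, the list $S$, and the list (2) with $A=n^\gamma\ell$.

For (b) and (c), we use $(1-y)/(1+y)\ge e^{-3y}$ on $[0,1/2]$.

In (b), asymptotically optimal lists have bounded $\sum\lambda_j^\gamma$, and $B_\Lambda(s)\to0$ for each $s\in S$. The entries with $\lambda_j^\gamma\le1/2$ contribute a product bounded away from zero. The other entries are bounded in number. Hence each $s\in S$ is approached by some entry, which gives the lower limit. The upper limit follows from (a).

In (c), only the lower bound remains. Take a list with value $N$ in (1), and put $A=(N/n)^\gamma$. At least $d/2$ grid points $s$ lie in $(n/2,n]$. At these points, the entries $\lambda\le n/4$ contribute a product of at least $e^{-CA}$. There are $J\le4^\gamma A$ larger entries, and each satisfies

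$$\frac{|s^\gamma-\lambda^\gamma|}{s^\gamma+\lambda^\gamma}\ge\frac{|s-\lambda|}{s+\lambda}\ge\frac13\min\Big\{1,\frac{|s-\lambda|}n\Big\}.$$

If $J>d/8$, then $N\ge cnd^{1/\gamma}$, as required.

Otherwise, delete the at most $2J$ grid points at distance less than $n/d$ from a larger entry. At least $d/4$ points remain. For each larger entry, the sum of $\ln^+(n/|s-\lambda|)$ over the remaining points is at most $2\sum_{j\le d}\ln(d/j)\le2d$. So the average of $-\ln|B_\Lambda(s)|$ over these points is at most $CA$. Jensen's inequality gives

$$N\ge\sum_iB_\Lambda(n_i)^2\ge\frac m4e^{-CA}.$$

If $A\le1$, then $N\ge cm$. If $A>1$, then $N\le ne^A$, and the display forces $A\ge c\ell$. ∎

For example, suppose the sizes $1,\dots,n$ occur equally often, with $n\ge2$ and $n^2\le m\le e^n$. The minimax error then has order

$$n^{-1/2}(\ln m)^{-(2/\pi)\arctan\sqrt\rho}.$$

The exponent is $1/2$ at $\rho=1$ and $1/3$ at $\rho=1/3$. It tends to zero with $\rho$, and it does not depend on the earliest stopping time $t_0$. By contrast, if all studies have size $n$, the minimax error stays above $cn^{-1/2}$ however many there are.

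### 2.3 Comparison with Honest Reporting

**Theorem 2.2.** Suppose $\ell\le n$. Suppose also that reporting is known to be honest, with $\sigma=1$ and $\tilde p=p(1)$, and that every $X_i(1)$ is observed. The minimax root-mean-square error for $\tau$ under **R1** is still at least $c/\sqrt{\min(m,n\ell)}$.

Consequently, for grid registries with $d\ge\ell$, the minimax error under unknown rules satisfying **R2** with $\rho=1$ is within a constant factor of the minimax error under honest reporting.

*Proof:* We match moments, as in [19]. Let $J=\lceil\ell\rceil$. For a polynomial $P$ of degree at most $J$, the function $P(\cos t)\sin t$ is a trigonometric polynomial of degree at most $J+1$. Bounding each Fourier coefficient by the mean absolute value gives

$$|P(0)|\le\frac{2J+3}{\pi}\int_{-1}^1|P|\le2J\int_{-1}^1|P|.$$

By the Hahn–Banach theorem, there is a function $g$ on $[-1,1]$ with $|g|\le2J$ and $\int Pg=-P(0)$ for all such $P$.

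Put $\delta=\epsilon/\sqrt{nJ}$. Let $x$ have density $\delta(|g|\pm g)$, with the remaining mass at zero, and let $G_\pm$ be the law of $\sqrt{J/(e^3n)}\,xe_1$. For small $\epsilon$, **R1** holds. Both atoms are at least $1/2$, because $J\le2n$. The targets differ by $2\delta(\alpha-\alpha_0)$.

Only the first coordinate of $X_i(1)$ is informative. Let $f_\pm$ be its densities and $\phi$ the standard normal density, so that $f_-\ge\phi/2$. Let $\Delta_j$ be the difference between the $j$th moments of its mean under $G_+$ and $G_-$. Then $\Delta_j=0$ for $j\le J$, and $|\Delta_j|\le8\delta J(J/e^3)^{j/2}$ for $j>J$. The Hermite expansion and $j!\ge(j/e)^j$ give

$$\int\frac{(f_+-f_-)^2}{f_-}\le2\sum_{j>J}\frac{\Delta_j^2}{j!}\le C\delta^2e^{-J}.$$

The total divergence is at most $Cm\delta^2e^{-\ell}\le C\epsilon^2$. The two-point bound yields $c/\sqrt{n\ell}$.

For the bound $c/\sqrt m$, put mass $1/2\pm\epsilon/\sqrt m$ at zero and the rest at $e_1/L$. The divergence is at most $C\epsilon^2$ even if the $\theta_i$ are observed.

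The last assertion follows from Theorems 1.6 and 2.1(c), because the honest rule satisfies **R2**. ∎

## 3 Detecting Individual Type I Errors

Velidi et al. [2] flag a significant result when $\mathit{eJAB}_{01}>1$. For a study of size $n>1$, this means

$$p>1-F_{\chi^2_q}\big(\ln n/(1-n^{-1/q})\big).$$

The right side tends to zero. Beyond a fixed sample size, every report in $(\alpha_0,\alpha]$ is therefore one of their candidates. In the present model, the probability that such a report is a type I error is exactly

$$\pi_i=\mathbb P(\theta_i=0\mid Y_i=1)=\tau/a(n_i).$$

Counting candidates does not determine this probability. Under honest reporting with $|\theta|$ uniform on $(0,1/L)$, there are no type I errors, yet $a(n_i)\ge c/\sqrt n$. The next theorem concerns models in which marginal reports are at least this frequent.

**Theorem 3.1.** Consider the model of Definition 1.1 under **R1** and **R2**.

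(a) In a grid registry, let $\bar Y_i$ be the mean of $Y$ over the studies of size $n_i$. Let $\hat\pi_i$ be $\hat\tau/\bar Y_i$ clipped to $[0,1]$, with $\hat\pi_i=0$ if $\bar Y_i=0$. If $a(n_i)\ge a_0/\sqrt n$ for some $a_0>0$, then

$$\mathbb E|\hat\pi_i-\pi_i|\le\frac C{a_0}\Big\{\min(d,\ell)^{-1/(2\gamma)}+\sqrt{nd/m}\Big\}.$$

(b) For any registry with $d$ distinct sizes, there are two models that give the same distribution of all reports and have $a(n)\ge c/\sqrt n$. For the largest studies, $\pi_i=0$ in one model and $\pi_i\ge cd^{-1/(2\gamma)}$ in the other.

*Proof:* For (a), write $a=a(n_i)$. We have

$$|\hat\pi_i-\pi_i|\le2\big(|\hat\tau-\tau|+|\bar Y_i-a|\big)/a.$$

Indeed, the right side exceeds one if $\bar Y_i<a/2$. Otherwise the inequality follows from $\tau\le a$. Now use $\mathbb E|\bar Y_i-a|\le\sqrt{d/m}$ and Theorems 1.6 and 2.1(c).

For (b), apply Lemma 1.5 with $\Lambda=S$ and $N=(\sum_{s\in S}s^\gamma)^{1/\gamma}\le nd^{1/\gamma}$. Let $\delta=\epsilon/\sqrt N$. Give $G_\pm$ the density $\delta(|g|\pm g)$ on the positive first axis and the atom $\delta(1\pm1)/k_1(0)$ at zero. These parts have the same total mass for both signs. For small $\epsilon$, that mass is at most $1/2$ and the densities are at most $L/2$. Spread the remaining mass uniformly over $(0,2/L)$ on the same axis. Then **R1** holds and $a_\pm(n)\ge c/\sqrt n$.

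By (4), $a_+=a_-$ on $S$, so the reports have the same distribution. Moreover, $\tau_-=0$ and $\tau_+=2\delta$. Lemma 1.3 gives $a_+(n)=a_-(n)\le C/\sqrt n$. Hence $\tau_+/a_+(n)\ge c\sqrt{n/N}\ge cd^{-1/(2\gamma)}$. ∎

For fixed $a_0$, the probabilities $\pi_i$ are thus estimated consistently on grids when $d\to\infty$ and $m/(nd)\to\infty$. With a bounded number of distinct sizes, no number of studies suffices in the worst case.

## 4 Conclusions

Variation in sample size can replace the assumption that null $p$-values are uniform. Under **R1** and **R2**, the rate of marginal reports is an analytic function of sample size, and its limit at infinity is the rate of type I errors in the window. The effective size $N_*$ determines how well any registry reveals that limit. For evenly and sufficiently spread sizes with $\rho=1$, unknown stopping, alteration, and withholding leave the minimax order unchanged.

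The restrictions matter for applications:

- The studies are independent and Gaussian, and the registry must list those that never report.
- Effects and reporting behavior must not depend on planned size. Power calculations can violate this.
- The count excludes type I errors reported at or below $\alpha_0$. This is unavoidable, since a rule that always reports $\alpha_0$ satisfies **R2** and reveals nothing.
- The constants have not been optimized, and we draw no conclusion about the particular trials flagged in [2].

## Appendix A: Proof of Lemma 1.4

Let $b_z(u)=(u-z)/(u+\bar z)$. The Blaschke factorization [20, Chapter II] gives $|F|=|F_0|\prod_z|b_z|$. Here $z$ runs over the zeros of $F$ with multiplicity, and $F_0$ is analytic, has no zeros, and satisfies $|F_0|\le1$. Every factor has modulus at most one. Hence $|F_0(1)|\ge\eta$ and

$$\sum_z\big(1-|b_z(1)|^2\big)\le2\ln(1/\eta).\tag{8}$$

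For $u>0$,

$$1-|b_z(u)|^2=\frac{4u\operatorname{Re}z}{|u+\bar z|^2}.\tag{9}$$

Thus $|b_z(u)|$ is smallest at $u=|z|$, where it equals $\tan(|\arg z|/2)$. Call $z$ *near* if this minimum is less than $\eta$. Let the $u_j$ be the moduli of the near zeros.

A near zero has $|z|>1$, because $|F|\ge\eta$ on $(0,1]$. It also has $\operatorname{Re}z\ge3|z|/5$, because $\eta\le1/2$. So (9) gives $1-|b_z(1)|^2\ge3/(5|z|)$, and (8) gives $\sum_j1/u_j\le C_\eta$.

The asserted inequality is immediate for $u\le1$. For $u\ge1$, we bound the factors separately.

- For a near zero, the triangle inequality gives $|b_z(u)|\ge\big|u-|z|\big|/(u+|z|)$.
- For any other zero, (9) gives
$$-2\ln|b_z(u)|\le\eta^{-2}\big(1-|b_z(u)|^2\big)\le\eta^{-2}u\big(1-|b_z(1)|^2\big).$$
By (8), these zeros together contribute at least $\exp\{-\eta^{-2}u\ln(1/\eta)\}$.
- Harnack's inequality for the nonnegative harmonic function $-\ln|F_0|$ gives $-\ln|F_0(u)|\le u\ln(1/\eta)$.

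Multiplying the three bounds proves the lemma. ∎

## Appendix B: Proof of Lemma 1.5

We first construct a rule for which $k_1(\infty)=0$, $|\mu k_1'(\mu)|\le C\mu^2e^{-c\mu^2}$, and the Mellin transform $K(\zeta)=\int_0^\infty\mu^\zeta k_1'(\mu)\,d\mu$ satisfies

$$|K(\zeta)|\ge c\,e^{-\beta|\operatorname{Im}\zeta|}\qquad(-\tfrac12\le\operatorname{Re}\zeta\le1).\tag{10}$$

Write $\Gamma_0(\zeta)=2^{\zeta/2}\Gamma(1+\zeta/2)$. On this strip, Stirling's formula gives $|\Gamma_0(\zeta)|\ge ce^{-\pi|\operatorname{Im}\zeta|/4}$.

**The Rule for $\rho=1$.** Let $b=R/\sqrt q$, with $R$ as in the proof of Lemma 1.3. If every coordinate of $X(1)$ lies in $(-b,b)$, report $\alpha$ with probability $1/2$. Otherwise report nothing. This satisfies **R2**.

The function $k_1(\mu)$ is a positive multiple of $\int_{-b}^b\phi(y-\mu)\,dy$. Hence $K(\zeta)$ is a fixed nonzero multiple of $v(b)$, where

$$v(y)=\int_0^\infty\mu^\zeta e^{-\mu^2/2}\sinh(y\mu)\,d\mu.$$

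Integration by parts gives $(\phi v')'=(\zeta+1)\phi v$. Also $v(0)=0$ and $v'(0)=\Gamma_0(\zeta)\ne0$. Put $f=|v|$. While $f>0$,

$$\phi f'^2+f(\phi f')'=(\phi ff')'=\phi|v'|^2+\operatorname{Re}(\zeta+1)\,\phi f^2\ge\phi f'^2.$$

So $\phi f'$ is nondecreasing, and $f'\ge|\Gamma_0(\zeta)|$. In particular, $f$ never returns to zero, and $|v(b)|\ge b|\Gamma_0(\zeta)|$. This proves (10), since $\beta=\pi/4$.

**The Rule for $\rho<1$.** When $\operatorname{Re}\{\omega/(1-\omega)\}>0$, the function

$$\psi_\omega(y)=(1-\omega)^{-1/2}\exp\Big\{-\frac{\omega y^2}{2(1-\omega)}\Big\}$$

satisfies $\mathbb E\psi_\omega(\mu+\xi)=e^{-\omega\mu^2/2}$ for standard normal $\xi$.

Take $\omega=\sqrt\rho\,e^{i(\pi/2-2\beta)}$. Then $\omega/(1-\omega)=(\rho+i\sqrt\rho)/(1-\rho)$, so $|\psi_\omega|=D\psi_\rho$ for a constant $D>0$. Define

$$\chi=\operatorname{Re}\psi_\omega+D\psi_\rho+D\rho^{-1/4}\psi_{\sqrt\rho}.$$

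With $c_0=\rho/(1-\rho)$, we have $0<\chi(y)\le Ce^{-c_0y^2/2}$.

Given $X(1)=z$, the vector $X(\rho)$ is $N(\rho z,\rho(1-\rho)I)$, whatever the drift. Let $\xi_q$ be standard normal in $\mathbb R^q$. By the symmetry of the ball and $\cosh\ge1$,

$$P(z):=\mathbb P\big(p(\rho)>\alpha_0\mid X(1)=z\big)=\mathbb P\Big(|\sqrt{c_0}\,z+\xi_q|<\frac{R}{\sqrt{1-\rho}}\Big)\ge c\,e^{-c_0|z|^2/2}.$$

If $p(\rho)>\alpha_0$ and $X(1)=z$, report $\alpha$ with probability

$$\epsilon\,\chi(z_1)\,e^{-c_0(|z|^2-z_1^2)/2}/P(z).$$

Otherwise report nothing. For a small constant $\epsilon$, this probability is at most $1/2$. The rule satisfies **R2**, and $k_1(\mu)$ is a positive multiple of

$$\operatorname{Re}e^{-\omega\mu^2/2}+De^{-\rho\mu^2/2}+D\rho^{-1/4}e^{-\sqrt\rho\,\mu^2/2}.$$

Therefore $K(\zeta)$ is a fixed nonzero multiple of

$$\Gamma_0(\zeta)\,\rho^{-\zeta/4}\Big[\cos\{(\pi/4-\beta)\zeta\}+D\rho^{-\zeta/4}+D\rho^{-1/4}\Big].$$

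On the strip, the bracket has real part at least $2^{-1/2}\cosh\{(\pi/4-\beta)\operatorname{Im}\zeta\}$. This proves (10).

**Construction of $g$.** It suffices to treat $N=1$. The general case follows by using the list $\Lambda/N$ and replacing $g(\theta)$ with $\sqrt N g(\sqrt N\theta)$. Put $l_j=\lambda_j^\gamma$, so that $\sum l_j\le1$, and let

$$F(\nu)=\Big(\frac\nu{1+\nu}\Big)^4\prod_j\frac{\nu-l_j}{\nu+l_j},\qquad\mathcal D=\nu\frac d{d\nu}.$$

On $\operatorname{Re}\nu\ge0$, the $j$th factor of the product has modulus at most one, and its first three $\mathcal D$-derivatives are bounded by $Cl_j/|\nu|$. The prefactor is bounded by $\min(1,|\nu|^4)$, and its first three $\mathcal D$-derivatives by $C\min(|\nu|^4,|\nu|^{-1})$. Leibniz's rule and $\sum l_j\le1$ give, uniformly in the list,

$$|\mathcal D^hF(\nu)|\le C\min(|\nu|,|\nu|^{-1})\qquad(h=1,2,3).\tag{11}$$

Define

$$H(\zeta)=\int_0^\infty s^\zeta\,\frac d{ds}F(s^{2\gamma})\,ds=\int_0^\infty\nu^{\zeta/(2\gamma)-1}\,\mathcal DF(\nu)\,d\nu.$$

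By (11), $H$ is analytic for $|\operatorname{Re}\zeta|<2$. Two integrations by parts express $\{\zeta/(2\gamma)\}^2H(\zeta)$ as the last integral with $\mathcal D^3F$ in place of $\mathcal DF$. In both integrals, (11) lets us rotate the path to the half of the imaginary axis with the sign of $\operatorname{Im}\zeta$. Since $\pi/(4\gamma)=\beta$, this yields

$$|H(\zeta)|\le C(1+|\zeta|)^{-2}e^{-\beta|\operatorname{Im}\zeta|}\qquad(-\tfrac12\le\operatorname{Re}\zeta\le1).$$

By (10), $H/K$ is analytic on this strip and bounded by $C(1+|\zeta|)^{-2}$. Hence

$$g(\theta)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\zeta_0}\theta^{\zeta-1}\frac{H(\zeta)}{K(\zeta)}\,d\zeta$$

does not depend on $\zeta_0\in[-1/2,1]$. It is real by conjugate symmetry. The two extreme choices of $\zeta_0$ give $|g(\theta)|\le C\min(1,\theta^{-3/2})$, so $g$ is bounded and integrable, uniformly in the list.

Finally, let $I(s)=\int_0^\infty k_1(s\theta)g(\theta)\,d\theta$. Fubini's theorem and Mellin inversion give

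$$sI'(s)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\zeta_0}s^{-\zeta}H(\zeta)\,d\zeta=s\frac d{ds}F(s^{2\gamma}).$$

Since $I(\infty)=0$ and $F(\infty)=1$, we obtain $1+I(s)=F(s^{2\gamma})$. This is (4). Letting $s\to0$ gives $k_1(0)\int g=-1$. ∎
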